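# Any-Start-Time Planning on Grids: One Safe Interval per Cell Versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** An any-start-time plan gives an optimal plan for every departure time in a safe interval path planning (SIPP) problem. Its arrival time function has size linear in the problem size $M$, but existing algorithms have quadratic time bounds, even on grids.

**Objectives:** We ask when the geometry of a map makes such a plan cheaper to compute, and whether it matters that states, rather than actions, become unsafe.

**Methods:** For integer times up to $T$, we reduce any-start-time planning on any graph to $O(M\log M\log T)$ edge insertions, undo steps and distance queries in the same graph without time windows.

**Results:** On a four-connected grid with at most one safe interval per cell, and arbitrary safe intervals on moves, an any-start-time plan can be computed in time $M^{3/2}$, up to factors polylogarithmic in $M$ and $T$. This case encodes min-plus matrix multiplication. With two safe intervals per cell, the problem encodes 4-clique detection, even when all moves are always safe and equally long.

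**Conclusions:** Under the combinatorial clique hypothesis, the best exponent for combinatorial algorithms on these grids is $3/2$ with one safe interval per cell and $2$ with two.

## 1 Introduction

A changing world can obstruct an agent in two ways. A closed door forbids an action, but the agent can stand beside it until it opens. A passing forklift forbids a location, so the agent must leave, although it may come back later. SIPP [2] can describe both with safe intervals, and for a known start time the same near-linear search handles both.

Thomas et al. [1] use intervals on both states and actions to plan for every start time at once. They show that the resulting compound arrival time function has linearly many breakpoints. Their algorithm, RePEAT, builds it by repeated searches and has a stated bound that is quadratic up to a logarithm. Their experiments use grids, where many shortest path problems have faster algorithms than on general graphs. Does a grid also help with any-start-time planning?

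We find that the answer depends on whether a location can become safe a second time. Throughout, times are integers up to $T$, grids are four-connected, and $\tilde O$ hides factors polylogarithmic in $M$ and $T$.

- On any graph, the problem reduces to $\tilde O(M)$ operations of an incremental shortest path structure with undo (Theorem 4).
- On a square grid with $n\le M$ cells and at most one safe interval per cell, it can be solved in $\tilde O(M\sqrt n)$ time, including the plans themselves (Theorem 8). The best earlier bound we know is $\tilde O(Mn)$ [3].
- An exponent below $3/2$ for that case would give subcubic min-plus multiplication. An exponent below $2$ for two intervals per cell would give a subquartic algorithm for minimum-weight 4-clique (Corollary 12).

### 1.1 Running Example: Warehouse Door

A robot at $s$ must reach $g$. It can drive to a door at $u$ in 2 minutes and then pass through to $g$ in 2 more. The door can be entered during $[0,10)$ and $[20,\infty)$. A detour from $s$ to $g$ takes 10 minutes and is always available. Starting at time $t$, the robot arrives at

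$$
\begin{cases}
t+4 & t<8 \text{ or } t\ge 18,\\
t+10 & 8\le t<12,\\
22 & 12\le t<18.
\end{cases}
$$

No snapshot taken at departure explains this function. At $t=9$ the door is open, but the robot will miss it. At $t=14$ the door is shut, but the robot should head for it. We will construct static graphs that do give the right answers.

After the background in Section 2, Section 3 gives the general reduction and Section 4 applies it to grids. Section 5 proves the hardness results, and Section 6 discusses scope and related work.

## 2 Background

### 2.1 Safe Interval Path Planning

A *grid instance* is a $\sqrt n\times\sqrt n$ array of cells. Each cell has a list of right-open safe intervals, which is empty for a wall. Each move between horizontally or vertically adjacent cells has a positive duration and a list of intervals in which it may begin. A *state* is a cell together with one of its safe intervals. The agent may wait within a state.

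We compile the intervals into edges as in [1]. Take states $u,v$ with intervals $[u_b,u_e)$ and $[v_b,v_e)$, joined by a move of duration $\delta_e$ with safe interval $[i_b,i_e)$. Put

$$
\alpha_e=\max(i_b,u_b,v_b-\delta_e),\qquad \beta_e=\min(i_e,u_e,v_e-\delta_e).
$$

If $\alpha_e<\beta_e$, the *SIPP graph* $G$ has an edge $e$ from $u$ to $v$ with arrival time function (ATF)

$$
A[e](t)=\begin{cases}\max(t,\alpha_e)+\delta_e & t<\beta_e,\\ \infty & \text{otherwise.}\end{cases}
$$

A *plan* $p$ is a sequence of consecutive edges, and $A[p]$ is the composition of their ATFs. All these functions are non-decreasing.

The size $M$ counts cells, states and edges. For a grid it is linear in the size of the input, since the edges of a move come from merging three sorted lists. Section 3 applies to any directed multigraph with such ATFs.

### 2.2 Problem Statement: Any-start-time Planning

Fix a start state $s$, a goal state $g$, and a bounded range $[H_0,H_1)$ of start times within the interval of $s$. All durations and finite endpoints are integers in $[0,T]$. Let $a_v(t)$ be the earliest arrival time at $v$ from $s$ at time $t$, which is non-decreasing and may be infinite. The task is to compute $a_g$ as a sorted list of linear pieces, with an optimal plan for each finite piece.

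**Observation 1.** *After doubling all times, it suffices to solve the problem for integer start times.*

*Proof.* Let $t$ be odd and $\xi\in[0,2)$. By induction on the edges of $p$, the function $\xi\mapsto A[p](t-1+\xi)$ is identically $\infty$, or $c$, or $c+\xi$, for some even $c$. These functions are totally ordered pointwise and are distinguished by their values at $\xi=1$. So a plan optimal at $t$ is optimal throughout $[t-1,t+1)$, and $a_g(t)$ determines $a_g$ there. ∎

Our algorithms assume this doubling has been done.

### 2.3 Incremental Shortest Paths

An *oracle* for $G$ holds a set of edges of $G$, initially empty. It ignores time windows and supports three operations:

- **Add**$(e,\ell)$ inserts $e$ with integer length $\ell\in[1,2T]$.
- **Undo** removes the most recently added edge that is still present.
- **Query**$(v)$ returns the distance from $s$ to $v$.

A *plan oracle* also answers each query with a *handle*, from which a shortest path can be listed in time linear in its number of edges. Handles remain usable after later operations. They let us avoid writing out every plan, which could by itself take quadratic time.

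## 3 Solving Any-start-time Planning with Static Searches

We remove the time dependence in two steps. The first removes it from most edges over a range of start times. The second removes it from the remaining edges at one start time.

### 3.1 Fixing a Range of Start Times

At start time $t$, call an edge $e$ with tail $u$ *early* if $a_u(t)<\alpha_e$, *open* if $\alpha_e\le a_u(t)<\beta_e$, and *late* otherwise. As $t$ increases, this status changes at most twice. An edge is *live* in $I=[l,r]$ if its statuses at $l$ and $r$ differ.

The graph $G_I$ keeps the live edges unchanged. It makes each edge that is open throughout $I$ *permanent*, with ATF $t+\delta_e$, and it deletes all other edges. We write $A_I$ for its ATFs, taking $A_I[e]=\infty$ for deleted edges.

In the example, start times in $[8,16]$ reach the door during $[10,18]$. The first door edge is always late and the second is always early, so both are deleted and the distance to $g$ is 10. The plan that waits at the door is recovered from the right endpoint: $a_g(t)=\min(t+10,\,a_g(16))$. This works in general.

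**Lemma 2.** *For every $t\in I=[l,r]$ and every plan $p$ from $s$ to $v$,*

$$
\min\bigl(A[p](t),a_v(r)\bigr)=\min\bigl(A_I[p](t),a_v(r)\bigr).
$$

*Proof.* Consider an edge $e$ from $u$ to $v$, and note that $A[e](a_u(r))\ge a_v(r)$. We first show that for every $\tau\ge a_u(l)$,

$$
\min\bigl(A[e](\tau),a_v(r)\bigr)=\min\bigl(A_I[e](\tau),a_v(r)\bigr). \tag{1}
$$

- If $e$ is live, the two ATFs coincide.
- If $e$ is late throughout, then $\tau\ge\beta_e$ and both ATFs are infinite.
- If $e$ is early throughout, then $A[e](\tau)\ge\alpha_e+\delta_e=A[e](a_u(r))$. Both sides equal $a_v(r)$.
- If $e$ is open throughout and $\tau\le a_u(r)$, both ATFs equal $\tau+\delta_e$. For larger $\tau$, both are at least $a_u(r)+\delta_e=A[e](a_u(r))$, so both sides equal $a_v(r)$.

When $\tau\ge a_u(r)$, monotonicity makes the left side of (1), and hence the right, equal to $a_v(r)$.

Now use induction on $p$, with the empty plan as the base case. Let $e$ be the last edge, and let $\tau,\tau'$ be the arrival times at its tail $u$ in $G$ and $G_I$. By induction, either $\tau=\tau'$ or both are at least $a_u(r)$. In the first case (1) applies, since $\tau\ge a_u(l)$. In the second, both sides equal $a_v(r)$. ∎

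Thus $a_v(t)$ is the minimum of $a_v(r)$ and the earliest arrival in $G_I$. If the latter is strictly smaller, an optimal plan of $G_I$ is valid and optimal in $G$. Otherwise the optimal plan for $r$, if there is one, is also optimal for $t$.

### 3.2 Fixing One Start Time

We must now search $G_I$ at a cost that depends only on its live edges. We visit their opening and closing times in order. When an edge opens, we add the time spent waiting for it to its length. When it closes, we keep it only if the agent has already reached it.

Suppose the example robot starts at 14. At time 10 it has not reached $u$, so the first door edge is dropped. At time 20 it has waited 4 minutes, so the second is added with length 6. The static distance to $g$ is then 8, giving the correct arrival time of 22.

**Lemma 3.** *Let $\Gamma$ consist of permanent edges, which are exactly the edges in the oracle, and $b\ge1$ other edges. Given an integer start time $t\ge0$ and $O(b)$ states, their earliest arrival times in $\Gamma$ can be found with $O(b\log(b+1))$ operations, leaving the oracle unchanged. A plan oracle also yields optimal plans.*

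*Proof.* Let $c_v$ be the unknown earliest arrival time at $v$ in $\Gamma$. Let $\theta_1<\dots<\theta_q$ be the finite window endpoints of the $b$ edges, and put $\theta_0=-\infty$ and $\theta_{q+1}=\infty$. Regard permanent edges as having window $(-\infty,\infty)$. For an edge $e$ with tail $u$, define

$$
\ell_e=\delta_e+\max(0,\alpha_e-c_u).
$$

Then $A[e](c_u)=c_u+\ell_e$ whenever $c_u<\beta_e$.

For $0\le i\le q$, *stage $i$* is the static graph that contains $e$, with length $\ell_e$, if $\alpha_e\le\theta_i$ and at least one of $\theta_i<\beta_e$ and $c_u<\beta_e$ holds. Let $d_i(v)$ be the distance from $s$ in this graph. We claim that

$$
\min\bigl(\theta_{i+1},\,t+d_i(v)\bigr)=\min(\theta_{i+1},c_v). \tag{2}
$$

Write $\pi(v)$ for the right side, and consider an edge $e$ of stage $i$ from $u$ to $v$. If $c_u\ge\theta_{i+1}$, then $\pi(v)\le\pi(u)$. Otherwise $c_u<\beta_e$, because $\theta_i<\beta_e$ implies $\theta_{i+1}\le\beta_e$, and so $c_v\le c_u+\ell_e$. In both cases $\pi(v)\le\pi(u)+\ell_e$. Summing along a path gives $\pi(v)\le t+d_i(v)$.

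Conversely, suppose $c_v<\theta_{i+1}$. Since ATFs are monotone and durations are positive, some plan to $v$ reaches each of its states as early as possible. Each edge $e$ of this plan, with tail $u$, has $\alpha_e<\theta_{i+1}$ and $c_u<\beta_e$. It therefore belongs to stage $i$. The lengths sum to $c_v-t$, which proves (2).

By (2), a query in stage $i$ reveals $\pi(u)$, and this determines the next stage. If $\alpha_e=\theta_{i+1}$, then $\ell_e=\delta_e+\theta_{i+1}-\pi(u)$. If $\beta_e=\theta_{i+1}$, then $e$ stays exactly when $\pi(u)<\theta_{i+1}$. In the last stage, $c_v=t+d_q(v)$. Each edge of a shortest path there satisfies $c_v=c_u+\ell_e=A[e](c_u)$, so that path is an optimal plan.

It remains to visit the stages using only Add and Undo, for which we use a standard device [9, 10]. Each nonpermanent edge has two ranges of stages, both known in advance. The first has $\alpha_e\le\theta_i<\beta_e$. The second has $\beta_e\le\theta_i$ and is used only if the edge stays.

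Build a balanced binary tree over the stages and split each range into $O(\log(b+1))$ subtrees. Traverse the tree from left to right, adding an edge on entering one of its subtrees and undoing this on leaving. At each leaf the oracle holds exactly that stage. The information needed to add an edge is available, because it was obtained in the stage before the range began. ∎

### 3.3 Covering All Start Times: Bisect

The procedure Bisect handles the integer start times strictly between $l$ and $r$. On entry:

- $L$ is the set of edges live in $[l,r]$;
- the oracle holds exactly the edges open throughout $[l,r]$, with lengths $\delta_e$;
- $a_u(l)$ and $a_u(r)$ are known for $g$ and the tails of $L$, as is an optimal plan for $r$ if one exists.

Two ordinary searches, at $H_0$ and $H_1$, and at most $M$ additions establish these conditions for the first call.

**Algorithm 1: Bisect$(l,r,L)$**

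1. If $r=l+1$, return.
2. If $L$ is empty, query $g$ to obtain a distance $d$ and a path. Record that path for the start times with $t+d<a_g(r)$, record the answer for $r$ for the others, and return.
3. Let $m=\lfloor(l+r)/2\rfloor$. Apply Lemma 3 to $G_{[l,r]}$ at start time $m$, for $g$ and the tails of $L$.
4. Use Lemma 2 to obtain their arrival times in $G$, and record the answer for $m$.
5. For each of $[l,m]$ and $[m,r]$, add the edges of $L$ that are open throughout it, recurse with those that are live in it, and undo the additions.

**Theorem 4.** *On any SIPP graph of size $M$ with integer times up to $T$, the function $a_g$ can be computed with $O(M\log M\log T)$ oracle operations and that much additional time. With a plan oracle, the output is a sorted table of $O(M\log T)$ ranges of start times, each with a handle to an optimal plan or a mark that none exists.*

*Proof.* An edge that is not live in a range has the same status in every subrange. Step 5 therefore preserves the entry conditions. Correctness follows from Lemmas 2 and 3 and Observation 1.

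The recursion has depth $O(\log T)$. Ranges at one depth have disjoint interiors, so each edge is live in at most two of them. Hence $|L|$ sums to $O(M\log T)$ over all calls. Only calls with nonempty $L$ have children, so there are $O(M\log T)$ calls. Each records $O(1)$ rows and costs $O(1+|L|\log M)$. ∎

## 4 Any-start-time Planning on Grids

Das, Probst Gutenberg and Wulff-Nilsen [5] maintain distances in a planar graph under length decreases by updating tables of distances between boundary vertices. We follow that approach. We give a direct version for grids because we also need handles and some nonplanar edges.

A matrix $C$ is *Monge* if $C_{ij}+C_{i'j'}\le C_{ij'}+C_{i'j}$ whenever $i<i'$ and $j<j'$. We use two known facts, whose bounds count both time and lookups of matrix entries.

- **(F1)** The row maxima of a $k\times k'$ Monge matrix can be found in $O(k+k')$ steps [6].
- **(F2)** Suppose a digraph with nonnegative lengths is a union of complete bipartite digraphs whose length matrices are Monge and have $K$ rows and columns in total. Then a shortest path tree can be found in $K\log^{O(1)}K$ steps. This is the Dijkstra implementation of Fakcharoenphol and Rao [7], with the range-minimum structure of Kaplan et al. [8].

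Call an edge *irregular* if either end lies in a cell with more than one safe interval. Let $X$ be the number of irregular edges. We identify every state in a single-interval cell with that cell, so the other edges are arcs of the grid.

### 4.1 Representing Distances: Perimeter Tables

View cells as lattice points, and pad the grid to side $2^h+1$. Give every move a dummy arc of length $\Lambda=2TM$. Any simple path of real edges is shorter than $\Lambda$, so a distance of at least $\Lambda$ means that the target is unreachable.

Divide the grid recursively into four squares that share their dividing lines, stopping at unit squares. For each square $R$, let $d_R$ denote distance using only the grid arcs in $R$. The *table* of $R$ holds $d_R(u,v)$ for cells $u,v$ on its perimeter.

Take as rows a run of perimeter cells in clockwise order, and as columns a disjoint run in counterclockwise order. For rows $u,u'$ and columns $v,v'$ in these orders, any paths from $u$ to $v'$ and from $u'$ to $v$ share a cell. Exchanging their ends shows that this block is Monge. Recursively halving the perimeter partitions the off-diagonal entries into such blocks, with each cell in $O(\log n)$ of them.

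**Lemma 5.** *Let $R$ have side $k$, and let $Z$ be a nonempty set of its cells. There is a collection of squares, of total perimeter $O(k\sqrt{|Z|})$, whose tables together preserve $d_R$ among $Z$ and the perimeter of $R$.*

*Proof.* For each cell of $Z$, choose a chain of nested squares from $R$ to a unit square containing it. Starting from $R$, split every non-unit square on these chains, and collect the squares left unsplit.

These squares contain all arcs of $R$ and meet only on their perimeters. Those perimeters contain $Z$ and the perimeter of $R$. Cutting a path wherever it changes square shows that distances are preserved. At depth $j$ there are at most $\min(4^j,4|Z|)$ squares, each of perimeter $O(k/2^j)$. Summing over $j$ gives the bound. ∎

### 4.2 Edge Insertion

Adding an arc from $x$ to $y$ of length $\ell$ in $R$ changes a table entry exactly when its *gain*

$$
\gamma(u,v)=d_R(u,v)-d_R(u,x)-\ell-d_R(y,v)
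$$

is positive. All distances here are those before the insertion.

**Lemma 6.** *List the other perimeter cells clockwise from $u$. The cells $v$ with $\gamma(u,v)>0$ are consecutive in this list.*

*Proof.* Let $v_1,v_2,v_3$ occur in this order, with positive gain at $v_1$ and $v_3$. Shortest paths from $y$ to $v_1$ and $v_3$ form a connected set joining those cells. By planarity, a shortest path from $u$ to $v_2$ meets this set at a cell $z$, say on the path to $v_1$. Then

$$
d_R(u,x)+\ell+d_R(y,z)+d_R(z,v_1)<d_R(u,v_1)\le d_R(u,z)+d_R(z,v_1).
$$

Subtracting $d_R(z,v_1)$ and adding $d_R(z,v_2)$ gives $\gamma(u,v_2)>0$. ∎

**Lemma 7.** *A grid instance has a plan oracle with $O(n)$ initialization time, $\tilde O(\sqrt n)$ time per Add or Undo, and $\tilde O(\sqrt{n(X+1)}+X)$ time per Query.*

*Proof.* Store each table row as a balanced search tree of runs of columns. Each run points to the insertion that last changed it. That insertion stores the vectors $d_R(\cdot,x)$ and $d_R(y,\cdot)$, so an entry can be looked up in $O(\log n)$ time. Initially each row is one run, whose entries are $\Lambda$ times the Manhattan distance. Irregular edges are kept in a separate stack.

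*Add.* A grid arc lies in at most two squares at each depth. Before changing any table, compute the two vectors for each such square $R$. Use Lemma 5 with $Z=\{x,y\}$, and apply (F2) forwards and backwards.

Subtracting row and column offsets preserves the Monge property. Applying (F1) to each block therefore finds the largest gain in every row. If it is positive, Lemma 6 lets two binary searches find all changed entries of that row. They are replaced by one run, using tree splits and joins. A square of side $k$ costs $\tilde O(k)$, and the sides sum to $O(\sqrt n)$.

*Undo.* Log the changes that each Add makes to the trees and the stack, and reverse them.

*Query.* Apply Lemma 5 to the whole grid, letting $Z$ contain the cells of $s$, the queried state, and the ends of the irregular edges. States of multi-interval cells are additional vertices. Include each irregular edge that is present as a $1\times1$ block, and apply (F2).

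*Handles.* A nonempty handle is either one edge or a pair of nonempty handles, meaning their concatenation. Store a handle with each vector entry. A table entry's handle concatenates the first vector's handle, the inserted edge, and the second vector's handle, omitting empty parts. In a shortest path tree, a vertex's handle is obtained from those of its parent and the connecting entry. Each step takes constant time.

Initial entries receive a dummy handle, which cannot occur in a path shorter than $\Lambda$. Handles are never changed or deleted. Each unfolds into a binary tree with one leaf per edge, so listing a path takes linear time. ∎

Combining Lemma 7 with Theorem 4 gives our main upper bound.

**Theorem 8.** *For a four-connected grid instance with $n$ cells, size $M$, integer times up to $T$, and $X$ irregular edges, an any-start-time plan can be computed deterministically in time and space*

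$$
\tilde O\bigl(M(\sqrt{n(X+1)}+X)\bigr).
$$

*With at most one safe interval per cell, this is $\tilde O(M\sqrt n)\subseteq\tilde O(M^{3/2})$. Given a start time, one binary search returns the arrival time, and an optimal plan can then be listed in time linear in its length.*

**Corollary 9.** *If the SIPP graph is planar and has $n$ states and integer times, then $a_g$ can be computed in $\tilde O(M\sqrt n)$ time, after one initialization of the data structure of [5].*

*Proof.* That structure supports online length decreases and distance queries in a planar digraph, each in $\tilde O(\sqrt n)$ worst-case time. Start with all lengths equal to $\Lambda$, implement Undo by logging memory writes, and apply Theorem 4. ∎

## 5 On the Hardness of Any-start-time Planning

Both reductions divide time into consecutive *phases* of equal length, indexed by pairs $(i,j)$ in lexicographic order. Starting at the beginning of a phase poses one static shortest path problem.

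### 5.1 One Safe Interval per Cell

The first construction adapts the grid of Abboud and Dahlgaard [11]. Their weight updates are replaced by a choice among moves of fixed duration.

**Theorem 10.** *Let $P,Q$ be $N\times N$ matrices with entries in $\{0,\dots,W\}$. In $O(N^2)$ time one can build a grid instance with $M=O(N^2)$, $T$ polynomial in $N$ and $W$, and all cells always safe, in which $N^2$ values of $a_g$ give all the values $\min_k(P_{ik}+Q_{kj})$.*

*Proof.* Use columns $1,\dots,3N$ and rows $0,\dots,2N+1$, padded to a square. The start is $(1,0)$ and the goal is $(3N,2N+1)$. Put $B=(3N+1)(W+1)$ and $Q_{k,N+1}=0$. Only the following moves are ever safe, where $1\le i,j,k\le N$.

- *East moves* from column $x$ are always safe in the first and last rows, in row $2k-1$ if $x<2N$, and in row $2k$ if $x>N$. They take $W+1$, plus $Q_{kx}-Q_{k,x+1}$ in row $2k-1$ when $x\le N$.
- *North moves* in columns $j$ and $3N+1-j$ take $Bj$. They are always safe between rows $1$ and $2N$. In phase $(i,j)$, the first row can be left only in column $j$, and the last row entered only in column $3N+1-j$.
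- *Rungs* go from $(N+i,2k-1)$ to $(N+i,2k)$. They take $1+P_{ik}$ and are safe in the phases $(i,*)$.

There are $O(N^2)$ safe intervals. Make a phase longer than the sum of all these durations. The optimal travel time from its beginning is then the length of a shortest path of moves safe in that phase.

In phase $(i,j)$, every path enters the middle $N$ columns in some row $2k-1$ and takes exactly one rung. Its other $2N$ north moves each take at least $Bj$, with equality only in columns $j$ and $3N+1-j$. For each $k$, exactly one path attains equality throughout. The $Q$ terms on it telescope, so its length is

$$
2NBj+(3N-1)(W+1)+1+P_{ik}+Q_{kj}.
$$

This is less than $2NBj+B$, which is a lower bound for all other paths. Subtracting the known terms from the optimum gives the required minimum. ∎

### 5.2 Two Safe Intervals per Cell

A cell with two safe intervals can act as an overpass. Two routes cross it at different times, and the agent cannot switch between them. We use overpasses to lay out the layered 4-clique construction of Saha et al. [12], including their cyclic-shift gadget.

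**Theorem 11.** *Take a 4-partite graph with $N$ vertices per part and edge weights in $\{0,\dots,W\}$. In $O(N^2)$ time one can build a grid instance with $M=O(N^2)$, $T$ polynomial in $N$ and $W$, all moves always safe, and at most two safe intervals per cell, in which $N^2$ values of $a_g$ give the minimum weight of a 4-clique or show that none exists. If $W=0$, all moves have the same duration.*

*Proof.* Let $i,j,k,l\in\{0,\dots,N-1\}$ name vertices of the four parts, and let $w$ denote edge weight.

*The layered graph.* Take layers $0,\dots,11$, each a copy of $\mathbb Z_N$. The source is vertex 0 of the first layer, and the sink is vertex 0 of the last. Join consecutive layers as follows, omitting any arc whose weight refers to a missing edge.

| From layer | Arc | Weight | Available in phases |
|---|---|---|---|
| 0 | $0\to i$ | 0 | all |
| 1 | $i\to j$ | $w(i,j)$ | $(i,j)$ |
| 2 | $j\to k$ | $w(j,k)$ | all |
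| 3 | $k\to k+i$ | $w(i,k)$ | $(i,*)$ |
| 4 | $k+i\to k$ | 0 | $(i,*)$ |
| 5 | $k\to l$ | $w(k,l)$ | all |
| 6 | $l\to l+i$ | $w(i,l)$ | $(i,*)$ |
| 7 | $l+i\to l$ | 0 | $(i,*)$ |
| 8 | $l\to j$ | $w(j,l)$ | all |
| 9 | $j\to i$ | 0 | $(i,j)$ |
| 10 | $i\to0$ | 0 | all |

There are no parallel arcs, and each arc is available in a run of consecutive phases. The source–sink paths in phase $(i,j)$ correspond to the 4-cliques containing $i$ and $j$, with the same weights.

*The states.* Put $Y=6W+1$ and $U=2N^2Y$. Phase $(i,j)$ occupies the *offsets* $[(iN+j)Y,(iN+j+1)Y)$, a subset of $[0,U/2)$. Each state has a cell $(x,y)$, a *level* $z$, and an interval $J$ of offsets. Its *tick* is $\nu=x+y+2z$, and its safe interval is $U\nu+J$.

Use coordinates $0,\dots,36N-1$. Vertex $v$ of layer $\lambda$ gets a *wire* along line $3(\lambda N+v)+1$, which is a full row for even $\lambda$ and a full column for odd $\lambda$. The wire has one state in each of its cells, with level $2\lambda$ and $J=[0,U/2)$.

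Each arc out of layer $\lambda$ gets a *turn state* of level $2\lambda+1$, with $J$ the union of the phases in which the arc is available. If its two wires cross at $(x,y)$, this state lies at $(x+1,y-1)$ for even $\lambda$ and at $(x-1,y+1)$ for odd $\lambda$. All remaining cells are walls. A crossing has two states with different ticks, and every other cell has at most one.

Every move takes $U$, except that entering a turn cell from the wire of the arc's tail takes $U$ plus the arc's weight. The start is the west end of the source's wire. The goal is the north end of the sink's wire.

*The possible transitions.* Suppose a move of duration $U+\omega$ leaves a state of tick $\nu$ at offset $o$ and reaches a state of tick $\nu'$ at offset $o'$. Then

$$
U(\nu'-\nu-1)=o+\omega-o'.
$$

Since $o,o',\omega\in[0,U/2)$, this forces $\nu'=\nu+1$ and $o'=o+\omega$. A step east or north therefore preserves the level, and a step west or south raises it by one.

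Wire levels are even, and distinct wires of one layer are not adjacent. So a transition between wire states goes east or north along one wire. A turn cell has only two neighbors that are not walls, one on each of its wires. The level rule allows entry only from the tail's wire and exit only to the head's wire.

Line numbers increase with the layer, so all entries to a wire precede all its exits. Hence every plan from start to goal traces a source–sink path, and every such path has a corresponding sequence of states.

*The arrival times.* Start at the first offset of phase $(i,j)$. Along a plan, the offset grows by the weights of its arcs plus any waiting. A plan whose final offset is still in this phase uses only arcs available in it, and so describes a clique. Conversely, a clique through $i,j$ weighs at most $6W<Y$, so its plan can be executed without waiting within the phase.

The earliest arrival thus has its offset in the same phase exactly when such a clique exists. In that case the increase in offset is the minimum weight of such a clique. ∎

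Evaluating $a_g$ by binary search in these two constructions gives the following.

**Corollary 12.** *Let $c\ge1$, and suppose $a_g$ can be computed in $\tilde O(M^c)$ time on the stated class of grids.*

1. *For one safe interval per cell, min-plus products of $N\times N$ matrices with polynomially bounded nonnegative integer entries take $\tilde O(N^{2c})$ time. So does triangle detection.*
2. *For at most two safe intervals per cell, minimum-weight 4-clique with such weights takes $\tilde O(N^{2c})$ time. For 4-clique detection, it suffices to handle grids whose moves are always safe and equally long.*

These implications are unconditional, and we assume nothing about the true exponents of the weighted problems.

The *combinatorial clique hypothesis* says that detecting a $k$-clique requires $N^{k-o(1)}$ time for combinatorial algorithms [12]. This is an informal class that excludes fast matrix multiplication and includes both RePEAT and our algorithm. Under the hypothesis for $k=3$ and $k=4$, such algorithms need $M^{3/2-o(1)}$ time with one interval per cell and $M^{2-o(1)}$ time with two. Theorem 8 attains both exponents, since $n,X\le M$.

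## 6 Discussion

### 6.1 Applications and Limitations

The faster bound covers doors, gates and drawbridges, where the agent can wait in safety. It also covers a spreading fire or flood, where each cell is lost at most once. Theorem 8 remains subquadratic when moving obstacles affect only $M^{1-\varepsilon}$ edges.

In the benchmarks of [1], most free cells have many safe intervals, so our bound gives no improvement there. Theorem 11 indicates that this reflects a worst-case obstacle, although it says nothing about random instances. We have not implemented the algorithm. We also do not know whether the dependence on $X$ is optimal between its extremes, or whether the handles can be stored in near-linear space.

### 6.2 Related Work

The linear bound on breakpoints goes back to Foschini, Hershberger and Suri [4] and to Dehne, Omran and Sack [3]. The algorithm in [3] takes $\tilde O(Mm)$ time in our setting, where $m$ counts pairs of states joined by an edge. This is $\tilde O(Mn)$ on grids with one or two intervals per cell, and it does not distinguish the two cases.

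The closest work is by Aubian et al. [13], who call $a_g$ a profile. They compute it in near-linear time for undirected graphs with zero durations, using dynamic connectivity. Theorem 4 extends the use of dynamic graph structures to directed graphs with positive durations, where the world changes during a traversal. They also use phases to reduce negative triangle detection to fastest paths in dense graphs, which corresponds to exponent $3/2$ in the problem size. Theorem 11 reaches exponent 2 on a grid.

Our recursion resembles Eppstein's divide and conquer over a known sequence of updates [14]. Here the sequence is not given, because the start time at which an edge changes status depends on the arrival times being computed. Lemmas 2 and 3 discover it as the recursion proceeds. The $\tilde O(\sqrt n)$ bound for incremental planar distances is due to [5], and the static constructions in Section 5 follow [11, 12].

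## 7 Conclusion

Planning for all start times reduces to a near-linear number of operations on graphs without time windows. On four-connected grids with integer times and at most one safe interval per cell, this lowers the running time from quadratic to $\tilde O(M^{3/2})$. A second safe interval lets routes cross without meeting. Under the combinatorial clique hypothesis, that is enough to make quadratic time necessary for combinatorial planners.
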